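\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\cp}{\mathcal{P}}
\newcommand{\mcs}{\mathcal{S}}
\newcommand{\mca}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dob}{\mathrm{d}}
\newcommand{\spn}[1]{\left\lVert #1\right\rVert_{\mathrm{sp}}}

\title{Convergence without Contraction: Sharp Mixing-Time Rates for\\
Robust Average-Reward Policy Evaluation and Value Iteration}
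\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the average-reward Bellman iteration converges when the only assumption is that every stationary model mixes within $\tau$ steps. The setting covers robust policy evaluation over convex rectangular uncertainty sets, as well as value iteration in ordinary Markov decision processes (MDPs). Finite-time analyses usually look for a semi-norm in which the Bellman operator contracts. We show that this approach can lose exponentially: the operator may contract in no semi-norm, and after damping with stepsize $\eta\le 1/2$ the best contraction gap that mixing guarantees is $\eta e^{-\Theta(\tau)}$. The iteration itself is nevertheless polynomially fast, for any number of states. The worst-case number of steps needed to halve the error is $\Theta(\tau^2)$ for plain relative value iteration and $\Theta(\tau^{4/3}/\eta)$ with damping. More generally, we give matching bounds for every $\eta\in(0,1]$. As a consequence, robust temporal difference learning and synchronous relative Q-learning have $\tilde{\cO}(\epsilon^{-2})$ guarantees that are polynomial in $\tau$ and involve no contraction factor.
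\end{abstract}

\section{Introduction}

A policy trained in a simulator is usually deployed under somewhat different dynamics. Robust reinforcement learning (RL) accounts for this by scoring the policy against the least favorable transition kernel in an uncertainty set. For continuing tasks the natural score is the worst-case long-run average reward \cite{wang2023robust,wang2023model}. Computing it requires solving a nonlinear Bellman equation, even when the policy is fixed.

The basic method for this equation is the update $V\leftarrow V+\eta(\T V-V)$, where $\T$ is the Bellman operator. With $\eta=1$ it is relative value iteration \cite{white1963}, and its iterates are the finite-horizon values. With $\eta<1$ it is the damped iteration of \cite{schweitzer1971}. With small $\eta$ and a sampled operator it is robust temporal difference (TD) learning \cite{wang2023model,xu2025} or relative Q-learning \cite{abounadi2001}.

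The customary measure of difficulty in average-reward RL is a bound $\tau$ on the mixing times of all stationary models; see, for example, \cite{jin2020,xu2025}. For a single Markov chain, the update with $\eta=1$ halves the error every $\tau$ steps. For a nonlinear operator the minimizing kernel changes from one step to the next, and the assumption says nothing directly about products of different kernels. This paper asks what the mixing time alone implies about the speed of the iteration.

\subsection{Challenges and Contributions}

Xu, Mondal and Aggarwal \cite{xu2025} obtained the first finite-sample guarantee for robust average-reward policy evaluation by controlling all such products at once. For contamination sets, and for total variation and Wasserstein balls of small radius, they show that a joint spectral radius is below one. From this they build a semi-norm in which $\T$ is a $\gamma$-contraction. Their sample bound contains both the mixing time and $(1-\gamma)^{-2}$, and they leave the dependence on $\gamma$ open. One would hope that $1/(1-\gamma)$ is polynomial in $\tau$ for any uncertainty set.

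We show that this hope fails for every choice of semi-norm. We then prove polynomial convergence by a different argument, which uses the fact that the kernels in the iteration are chosen greedily. Along the trajectories they generate, a choice that is greedy at one step is, on average, almost greedy at all nearby steps. We can therefore replace a window of changing kernels by a single stationary kernel, to which the mixing assumption applies. Table~\ref{tab:rates} summarizes the resulting rates. Our contributions are as follows.

\begin{itemize}[leftmargin=*]
\item We determine how much contraction follows from mixing. Without damping there may be none. With $\eta\le1/2$ the worst-case gap is $1-\gamma=\eta e^{-\Theta(\tau)}$ (Theorem~\ref{thm:contraction}).
\item Our main result is that the error is halved every $\cO(H(\tau,\eta)/\eta)$ steps (Theorem~\ref{thm:upper}), where
\begin{equation}\label{eq:H}
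H(\tau,\eta)=\min\left\{\tau^2,\ \frac{\tau^{4/3}}{(1-\eta)^{1/3}}\right\},\qquad H(\tau,1)=\tau^2 .
\end{equation}
To our knowledge, this is the first geometric rate for undamped value iteration that depends on the mixing time alone, even for ordinary MDPs.
\item We prove a matching lower bound for every stepsize (Theorem~\ref{thm:lower}). We also show that the max-min operator of robust control can cycle forever under the same assumption (Proposition~\ref{prop:cycle}).
\item We derive a finite-sample bound for biased stochastic approximation in which the contraction hypothesis is replaced by mixing (Theorem~\ref{thm:td}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & $\eta=1$ & $\eta\le 1/2$\\
\midrule
Best bound from a semi-norm contraction (Theorem~\ref{thm:contraction}) & none & $e^{\Theta(\tau)}/\eta$\\
Bound from known residual estimates (Section~\ref{sec:rates}) & none & $\cO(\tau^2/\eta)$\\
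True worst case (Theorems~\ref{thm:upper} and~\ref{thm:lower}) & $\Theta(\tau^2)$ & $\Theta(\tau^{4/3}/\eta)$\\
\bottomrule
\end{tabular}
\caption{Steps needed to halve the error when every stationary kernel mixes within $\tau$ steps.}
\label{tab:rates}
\end{table}

\section{Related Work}

Schweitzer and Federgruen \cite{schweitzer1979} proved that undiscounted value iteration in a finite MDP converges geometrically whenever it converges, at a rate that depends on the instance. Federgruen, Schweitzer and Tijms \cite{fst1978} studied the stronger property of multi-step span contraction, and showed that damping produces it in unichain models. Theorem~\ref{thm:contraction} is a quantitative counterpart of their work. Contraction underlies the finite-sample analyses of \cite{zhang2021,xu2025}. Chen et al.\ \cite{chen2026} construct a contraction semi-norm for lazy MDPs under a reachability condition, and Lee \cite{lee2026} studies discounted value iteration through a projected joint spectral radius.

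A second approach uses only nonexpansiveness. Baillon and Bruck \cite{baillon1996} and Cominetti, Soto and Vaisman \cite{csv2014} bound the residual of the damped iteration by $\cO(n^{-1/2})$. The closest recent work is that of Kar et al.\ \cite{kar2026}, who use linear regularity, an error bound in terms of the residual, to prove an $\cO(1/n)$ rate for relative Q-learning in weakly communicating MDPs. Under mixing, combining a residual estimate with an error bound gives the exponent $2$ for the damped iteration and no guarantee for the undamped one.

Other works obtain fast rates by changing the algorithm, for example through anchoring \cite{leeryu2025} or multi-step targets \cite{lambda2026}. Sample complexity bounds for robust average-reward control are given in \cite{yang2026,lu2026}. Our subject is the unmodified iteration, which also describes how finite-horizon values approach their limit.

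\section{Formulation}

\subsection{Robust average-reward MDPs}

Let $\mcs$ and $\mca$ be finite sets of $S$ states and $A$ actions, with rewards $r(s,a)\in[0,1]$. Each pair $(s,a)$ has a compact convex set $\cp^a_s$ of next-state distributions. Contamination sets, total variation balls and Wasserstein balls are examples. The robust Bellman operator of a policy $\pi$ is
\begin{equation}\label{eq:robustT}
\T V(s)=\sum_a\pi(a|s)\Big[r(s,a)+\min_{p\in\cp^a_s}pV\Big].
\end{equation}
Measures are row vectors, $\e$ is the all-ones vector, and $\spn{V}=\max V-\min V$. If $\T V^*=V^*+g\e$, then $g$ is the robust average reward and $V^*$ is a robust value function \cite{wang2023model}. The letters $c$ and $C$ denote positive universal constants, whose values may change between occurrences.

\subsection{Robust Bellman Operator}

Our main theorem uses only two properties of \eqref{eq:robustT}.

\begin{definition}\label{def:adm}
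A nonempty compact set $\ck$ of pairs $(r,P)$, with $r\in[0,1]^S$ and $P$ a stochastic matrix, is \emph{admissible} if the following hold.
\begin{enumerate}[label=(A\arabic*)]
\item For every $V$, one pair in $\ck$ minimizes all coordinates of $r+PV$. We write $\T V$ for this minimum.
\item For all nonnegative measures $\nu,\nu'$ and all $(r,P),(r',P')\in\ck$, there is $(\bar r,\bar P)\in\ck$ with
\[
(\nu+\nu')\bar P=\nu P+\nu'P',\qquad (\nu+\nu')\bar r=\nu r+\nu'r'.
\]
\end{enumerate}
The set is \emph{rectangular} if the rows $(r(s),P(s,\cdot))$ range independently over compact convex sets.
\end{definition}

By induction, (A2) extends to any finite number of measures. Every rectangular set is admissible: for (A2), mix the two rows at $s$ with weights proportional to $\nu(s)$ and $\nu'(s)$. Three operators are covered.
\begin{itemize}[leftmargin=*]
\item The robust operator \eqref{eq:robustT} comes from a rectangular set.
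\item The optimality operator of an ordinary MDP, written with costs $1-r$, comes from the rectangular set of its randomized stationary policies.
\item The Q-function operator of an MDP with kernel $p$ acts on $\mcs\times\mca$, with matrices $p(s'|s,a)\pi(a'|s')$. For (A2), mix $\pi(\cdot|s')$ and $\pi'(\cdot|s')$ in proportion to the masses that $\nu$ and $\nu'$ send to $s'$.
\end{itemize}

Let $\dob(P)=\max_{x,y}\frac12\|P(x,\cdot)-P(y,\cdot)\|_1$ be the Dobrushin coefficient. It is submultiplicative and satisfies $\spn{Pf}\le\dob(P)\spn{f}$. It also satisfies $\|\mu P\|_1\le \dob(P)\|\mu\|_1$ whenever $\mu\e=0$.

\begin{assumption}\label{ass:mix}
For an integer $\tau\ge1$, every $(r,P)\in\ck$ satisfies $\dob(P^\tau)\le1/2$.
\end{assumption}

The smallest such $\tau$ is within a factor of two of the quantity $t_{\rm mix}$ in \cite{xu2025}. By compactness, it is finite whenever every kernel is unichain and aperiodic. In particular, it is finite under the radius restrictions of \cite{xu2025}. For an ordinary MDP the assumption includes randomized policies, and it passes to the Q-function operator with $\tau+1$ in place of $\tau$.

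Under Assumption~\ref{ass:mix}, the equation $\T V^*=V^*+g\e$ has a solution with $\spn{V^*}\le2\tau$ (Lemma~\ref{lem:exist}). For $\eta\in(0,1]$ define
\[
\T_\eta=(1-\eta)I+\eta\T,\qquad P_\eta=(1-\eta)I+\eta P.
\]
The operator $\T_\eta$ is monotone and commutes with adding constants, so it is nonexpansive in $\|\cdot\|_\infty$ and in $\spn{\cdot}$. Recentering the iterates at an anchor state does not change any span.

\section{Limits of Semi-Norm Contraction}\label{sec:contraction}

Call $\gamma<1$ a \emph{contraction factor} of $\T_\eta$ if some semi-norm whose kernel is the constant vectors satisfies $\|\T_\eta V-\T_\eta W\|\le\gamma\|V-W\|$ for all $V,W$.

\begin{theorem}\label{thm:contraction}
\begin{enumerate}[label=(\alph*)]
\item Let $\ck$ be rectangular, let Assumption~\ref{ass:mix} hold, and let $\eta\le1/2$. Then $\T_\eta$ has a contraction factor $\gamma\le1-\eta e^{-C\tau}$, in a semi-norm lying between $\spn{\cdot}$ and $2\spn{\cdot}$.
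\item For every sufficiently large $\tau$, there is an operator \eqref{eq:robustT} satisfying Assumption~\ref{ass:mix} such that $\T$ has no contraction factor. For every $\eta<1$, every contraction factor of its damped version $\T_\eta$ satisfies $\gamma\ge1-\eta e^{-c\tau}$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch}
For (a), run an arbitrary sequence of damped kernels from two states. If the two occupation measures were almost disjoint, we could splice them into one stationary kernel that mixes slowly. Damping turns their overlap into an overlap at a common time. The extremal semi-norm construction of \cite{rota1960}, used also in \cite{xu2025}, then gives a one-step contraction.

For (b), consider a countdown timer that is reset to a noisy short delay or a noisy long delay. Under any stationary choice the noise accumulates and the phase is forgotten. A time-dependent choice can correct the noise at every reset, and so keep two phases apart.

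\medskip
The full proof is in Appendix~\ref{app:contraction}. The example has a single uncertain row, which ranges over a segment. It lies outside the families treated in \cite{xu2025} and does not contradict their theorem. It shows that no extension of that theorem to general uniformly mixing sets can have a polynomial gap.

\section{Sharp Convergence Rates of the Bellman Iteration}\label{sec:rates}

We first record what residual estimates give. For rectangular $\ck$, each coordinate of $\T V-\T W$ lies between the values that the minimizing rows for $V$ and for $W$ assign to $V-W$. By convexity,
\begin{equation}\label{eq:mv}
\T V-\T W=P(V-W)\quad\text{for some kernel $P$ of }\ck .
\end{equation}
Take $W=V^*$ and $x=V-V^*$. Since $\spn{x}\le\spn{P^\tau x}+\tau\spn{Px-x}$, we obtain
\begin{equation}\label{eq:eb}
\spn{V-V^*}\le2\tau\spn{\T V-V}.
\end{equation}
Together with the Baillon--Bruck estimate (Lemma~\ref{lem:bb}), this halves the error in $\cO(\tau^2/(\eta(1-\eta)))$ steps. Our main theorem lowers the exponent and remains valid at $\eta=1$.

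\begin{theorem}\label{thm:upper}
Let $\ck$ be admissible and let Assumption~\ref{ass:mix} hold. For every $\eta\in(0,1]$ there is an integer $N\le CH(\tau,\eta)/\eta$, depending only on $\tau$ and $\eta$, such that
\[
\spn{\T_\eta^nV-V^*}\le2^{-\lfloor n/N\rfloor}\spn{V-V^*}\qquad\text{for all }V\in\R^S,\ n\ge0 .
\]
\end{theorem}

\paragraph{Proof Sketch}
Suppose the error at step $N$ still has a large span. Start one chain at each of its two extreme states. One follows the greedy kernels, and the other follows the minimizing kernel for $V^*$. For any fixed shift $k$, score the choices made at step $n$ against the iterate of step $n+k$. The resulting regrets are nonnegative and telescope, so they average $\cO(1/N)$ per step.

Now use (A2) to merge both chains over a window of length $\ell\asymp\tau$ into one stationary kernel. Under this kernel the two chains become hard to distinguish within $\cO(\tau)$ steps. A single starting time carries a fraction $1/\ell$ of the window's occupation measure, so the replacement changes their values by only $\cO(\tau\ell/N)$. This is a contradiction once $N\gg\tau^2$. With $\eta=1/2$ the iterates change little over $c\sqrt N$ steps, so that many starting times can be pooled. The change drops to $\cO(\tau\ell/N^{3/2})$, which gives the exponent $4/3$.

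\medskip
The full proof is in Appendix~\ref{app:upper}. Since $\T^nV$ is the value of the $n$-step problem with terminal reward $V$, the case $\eta=1$ also bounds the horizon after which the terminal reward stops affecting decisions.

\begin{corollary}\label{cor:horizon}
In the setting of Theorem~\ref{thm:upper}, put $\epsilon_n=2e^{-cn/\tau^2}\spn{V-V^*}$. There is a scalar $a_V$ such that $\|\T^nV-V^*-(ng+a_V)\e\|_\infty\le\epsilon_n$ for all $n$. Any pair $(r,P)$ that minimizes $r+P\,\T^nV$ has long-run average reward in $[g,g+\epsilon_n]$.
\end{corollary}

In an ordinary MDP, therefore, the rolling-horizon policy with lookahead $\cO(\tau^2\log(2\tau/\epsilon))$ and zero terminal reward is $\epsilon$-optimal. The next theorem shows that the time scale in Theorem~\ref{thm:upper} is optimal for every stepsize.

\begin{theorem}\label{thm:lower}
For every sufficiently large $\tau$, there is an operator \eqref{eq:robustT} satisfying Assumption~\ref{ass:mix}, with all kernels irreducible and aperiodic, for which the following hold.
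\begin{enumerate}[label=(\alph*)]
\item For each $\eta\in(0,1]$ there is $V$ with $\spn{V-V^*}=1$ and $\spn{\T_\eta^nV-V^*}>1/2$ for all $n\le cH(\tau,\eta)/\eta$.
\item There is $V$ with $\spn{V-V^*}=1$ and $\spn{\T^nV-V^*}\ge(1-C/\tau^2)^n$ for all $n$.
\end{enumerate}
\end{theorem}

\paragraph{Proof Sketch}
A particle moves around a cycle of length $p\asymp\tau$. With probability $1/p$ per step it is offered a uniformly random second position. The adversary chooses between the two positions, but the state does not record which one is the original. A stationary rule must therefore accept half of the offers on average, and it mixes in $\cO(p)$ steps. The Bellman iteration knows the time, and can track a moving arc of $w$ favorable positions. The advantage of the arc disappears at rate $\eta w/p^2$ through offers that land in it, and at rate $\eta(1-\eta)/w^2$ through damping. Optimizing over $w\ge1$ gives \eqref{eq:H}.

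\medskip
The full proof is in Appendix~\ref{app:lower}. The example is also an ordinary MDP with two actions. By part (b), undamped value iteration needs $\Theta(\tau^2\log(1/\epsilon))$ steps in the worst case to reduce the error by a factor $\epsilon\le1/2$. By contrast, anchored iteration has residual $\cO(1/n)$ \cite{leeryu2025}, so by \eqref{eq:eb} it halves the error in $\cO(\tau)$ steps. Anchoring is thus polynomially faster than every constant stepsize.

Finally, it matters that $\T$ is a pure minimum. For the operator of robust control, $V\mapsto\max_a[r(\cdot,a)+\min_{p\in\cp^a_\cdot}pV]$, the undamped result fails completely.

\begin{proposition}\label{prop:cycle}
There is a robust MDP with $30$ states and convex uncertainty sets in which all stationary policies and kernels have a common mixing bound, but undamped robust value iteration has an orbit of period $5$ modulo constants.
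\end{proposition}

The proof is in Appendix~\ref{app:cycle}.

\section{Robust Average-Reward TD Learning}\label{sec:td}

With a constant stepsize, the value update of robust TD learning \cite{wang2023model,xu2025} takes the form
\begin{equation}\label{eq:sa}
V_{t+1}=V_t+\eta(\T V_t+\xi_t-V_t)+a_t\e,\qquad V_0=0 .
\end{equation}
Here $\xi_t$ is the error of the sampled operator and $a_t$ is an arbitrary recentering. Let $\mathcal F_t$ be the history before $\xi_t$ is drawn. We allow both the noise and its bias to grow with the iterate:
\begin{equation}\label{eq:noise}
\E\big[\|\xi_t\|_\infty^2\mid\mathcal F_t\big]\le\kappa^2(1+\spn{V_t})^2,\qquad
\big\|\E[\xi_t\mid\mathcal F_t]\big\|_\infty\le\varepsilon_{\rm bias}(1+\spn{V_t}),
\end{equation}
where $\kappa\ge1$.

\begin{theorem}\label{thm:td}
Let $\ck$ be admissible, let Assumption~\ref{ass:mix} and \eqref{eq:noise} hold, and let $\eta\le1/2$. Put $\zeta=\kappa\sqrt{\eta\log(2S)}+\varepsilon_{\rm bias}$. If $\zeta\le c\tau^{-4/3}$, then for all $t$,
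\[
\big(\E\spn{V_t-V^*}^2\big)^{1/2}\le4\tau\exp\big(-c\eta t/\tau^{4/3}\big)+C\tau^{7/3}\zeta .
\]
In particular, let $\epsilon\le1$ and $\varepsilon_{\rm bias}\le c\epsilon\tau^{-7/3}$. The stepsize $\eta=c\epsilon^2/(\kappa^2\tau^{14/3}\log(2S))$ then gives error at most $\epsilon$ after $\cO\big(\kappa^2\tau^6\epsilon^{-2}\log(2S)\log(2\tau/\epsilon)\big)$ iterations.
\end{theorem}

The proof is in Appendix~\ref{app:td}. For the one-sample contamination estimator, and for synchronous relative Q-learning, \eqref{eq:noise} holds with $\kappa=1$ and no bias. Both therefore need $\tilde{\cO}(SA\tau^6\epsilon^{-2})$ samples. The bounds in \cite{xu2025} for the truncated multi-level Monte Carlo estimator also have the form \eqref{eq:noise}. After summing the variances over states, $\kappa^2$ is polynomial in $S$ and linear in the truncation level, while the bias decays exponentially in that level. Theorem~\ref{thm:td} then applies at any radius for which Assumption~\ref{ass:mix} holds.

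\section{Conclusion}

Under uniform mixing, the average-reward Bellman iteration halves its error in $\Theta(\tau^2)$ steps without damping and in $\Theta(\tau^{4/3}/\eta)$ steps with stepsize $\eta\le1/2$. No semi-norm contraction can certify these rates in general. They come from the greedy choice of the kernels and from averaging over time.

Some questions remain. For $\eta<1$ our lower bound concerns the halving time, and we do not prove that a full factor $\log(1/\epsilon)$ is necessary. The hard instances use polytopic uncertainty sets, so particular families of balls may admit faster rates. The exponent $6$ in the stochastic bound is an upper bound for the unmodified algorithms, and we do not claim that it is sharp or minimax optimal.

\appendix

\section{Semi-Norm Contraction under Uniform Mixing}\label{app:contraction}

\subsection{Proof of Theorem~\ref{thm:contraction}(a)}

Let $L=\lceil7\tau/\eta\rceil$ and $h=\eta L\in[7\tau,8\tau]$. Take any kernels $P_0,\dots,P_{L-1}$ of $\ck$, and run their damped versions from two initial states. Let $\nu_t$ and $\nu'_t$ be the two laws at time $t$. The measures $\Lambda=\eta\sum_{t<L}\nu_t$ and $\Lambda'=\eta\sum_{t<L}\nu'_t$ both have mass $h$. Since $\nu_{t+1}-\nu_t=\eta(\nu_tP_t-\nu_t)$, (A2) gives kernels $\bar P,\bar P'$ of $\ck$ with
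\[
\Lambda\bar P=\Lambda+\nu_L-\nu_0,\qquad \Lambda'\bar P'=\Lambda'+\nu'_L-\nu'_0 .
\]
Let $Q$ use the row of $\bar P$ at states where $\Lambda\ge\Lambda'$, and the row of $\bar P'$ elsewhere. By rectangularity, $Q$ is a kernel of $\ck$. With $o=\sum_s\min\{\Lambda(s),\Lambda'(s)\}$, we have
\[
\|\Lambda Q-\Lambda\bar P\|_1+\|\Lambda'Q-\Lambda'\bar P'\|_1\le2o .
\]
Hence $\mu=\Lambda-\Lambda'$ satisfies $\|\mu Q-\mu\|_1\le4+2o$. Since $\mu\e=0$, we also have $\|\mu Q^\tau\|_1\le\|\mu\|_1/2$. Therefore
\[
h-o=\tfrac12\|\mu\|_1\le\|\mu-\mu Q^\tau\|_1\le\tau(4+2o).
\]
This gives $(2\tau+1)o\ge3\tau$, so $o\ge1$.

For $t\le L$ we have $\nu_L\ge(1-\eta)^L\nu_t\ge4^{-h}\nu_t$, because $\eta\le1/2$. Thus $\nu_L\ge4^{-h}\Lambda/h$, and likewise $\nu_L'\ge4^{-h}\Lambda'/h$. It follows that every product of $L$ damped kernels has Dobrushin coefficient at most $1-\theta$, where $\theta=4^{-8\tau}/(8\tau)$.

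Put $\gamma=(1-\theta)^{1/L}\le1-\eta\theta/(8\tau)$ and define
\[
\|x\|=\sup_{k\ge0}\ \sup_{G_1,\dots,G_k}\gamma^{-k}\spn{G_k\cdots G_1x},
\]
where the $G_i$ range over the damped kernels. This is a semi-norm, and $\spn{x}\le\|x\|\le\gamma^{-L}\spn{x}\le2\spn{x}$. Each damped kernel $G$ satisfies $\|Gx\|\le\gamma\|x\|$. By \eqref{eq:mv}, $\T_\eta V-\T_\eta W=G(V-W)$ for such a $G$, which proves the claim. \qed

\subsection{Proof of Theorem~\ref{thm:contraction}(b)}

\begin{lemma}\label{lem:trace}
Let $G$ be an $S\times S$ stochastic matrix and let $0<\theta<1/3$. Suppose that two disjoint nonempty sets $D_1,D_2$ satisfy $G(s,D_i)\ge1-\theta$ for all $s\in D_i$. Then the spectral radius $\rho$ of $G$ on $\R^S/\R\e$ satisfies $1-\rho\le6S\theta$.
\end{lemma}

\begin{proof}
We may assume $\rho<1$. Let $z=1-3\theta$, and let $G_i$ be the principal submatrix on $D_i$. Comparing the nonnegative Neumann series gives
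\[
\operatorname{tr}(I-zG)^{-1}\ge\operatorname{tr}(I-zG_1)^{-1}+\operatorname{tr}(I-zG_2)^{-1}.
\]
Each trace is the sum of $1/(1-z\lambda)$ over the eigenvalues $\lambda$, and each of these terms has positive real part. The Perron root of $G_i$ is at least its smallest row sum, hence at least $1-\theta$. So the right side is at least $2/(4\theta)$. The left side is at most $1/(3\theta)+S/(1-\rho)$. Rearranging proves the lemma.
\end{proof}

\paragraph{Construction.}
Let $b$ be a large even integer. The states are $1,\dots,22b$, there is one action, and all rewards are zero. Each state $s\ge2$ moves to $s-1$. The uncertainty set at state $1$ is the segment joining the uniform laws on the integers of $(18b,19b]$ and of $(21b,22b]$. Write $P^-$ and $P^+$ for the two corresponding kernels.

\paragraph{Mixing.}
Under any stationary kernel, the return times $y_1,y_2,\dots$ to state $1$ are i.i.d. Their law dominates half the uniform law on some $b$ consecutive integers. For any integer $k$ with $|k|\le b/2$, two return times can therefore be coupled so that $y'=y+k$ with probability at least $1/4$.

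For two initial states, the first visits to state $1$ differ in time by less than $22b$. Write this difference as a sum of $44$ such integers, and couple the first $44$ pairs of return times independently. With probability at least $4^{-44}$ the chains meet at state $1$ by time $990b$. Thus $\dob(P^{990b})\le1-4^{-44}$ for every kernel, and Assumption~\ref{ass:mix} holds whenever $\tau\ge Cb$. Given a large $\tau$, we choose such a $b$ with $b\ge c\tau$.

\paragraph{Two persistent phases.}
Let $n=\lceil5b/\eta\rceil$ and $G=\big((P^+_\eta)^n(P^-_\eta)^n\big)^2$. The chain defined by $G$ runs through four stages of $n$ steps, and at each step it makes a move with probability $\eta$. Let $Z_i$ be the number of moves in the first $i$ stages. By the Chernoff bound, the event
\[
|Z_i-5ib|\le b\qquad(i=1,2,3,4)
\]
fails with probability at most $\theta=8e^{-cb}$. When $\eta=1$ it never fails.

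Work on this event, and let $D_1=(b,9b]$ and $D_2=(11b,19b]$. A chain started at $s$ is reset on its $s$-th move, to some state $y$. It ends at $s+y-Z_4$ whenever this number is positive. A reset under $P^+$ gives $y-Z_4\in(0,3b]$, and a reset under $P^-$ gives $y-Z_4\in(-3b,0]$.

If $s\in D_1$, the reset occurs in stage 1 or stage 2. In stage 1 we have $s\le6b$ and the kernel is $P^+$. In stage 2 we have $s>4b$ and the kernel is $P^-$. In both cases the chain ends in $D_1$. If $s\in D_2$, the reset occurs in stage 3 with $s\le16b$, or in stage 4 with $s>14b$. In both cases the chain ends in $D_2$. So $G$ satisfies the hypothesis of Lemma~\ref{lem:trace}.

\paragraph{Conclusion.}
The map $\T_\eta$ equals $P_\eta^+$ on one open half-space and $P_\eta^-$ on the opposite one. If $\T_\eta$ contracts a semi-norm by the factor $\gamma$, then so do both matrices. Hence $\rho\le\gamma^{4n}$, and Lemma~\ref{lem:trace} gives
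\[
1-\gamma^{4n}\le132\,b\theta .
\]
For $\eta=1$ this holds for every small $\theta>0$, which rules out $\gamma<1$. For $\eta<1$ and large $b$ the right side is below $1/2$. Since $1-\gamma^k\ge\frac12\min\{1,k(1-\gamma)\}$ and $4n\ge20b/\eta$, we obtain $1-\gamma\le14\eta\theta\le\eta e^{-c\tau}$. \qed

\section{Convergence of the Bellman Iteration}\label{app:upper}

\subsection{Setup and Notation}

Let $\ck$ be admissible with $\T V^*=V^*+g\e$. Fix $V$, and assume that $D=\spn{V-V^*}>0$, since otherwise there is nothing to prove. Define
\begin{equation}\label{eq:f}
f_n=\frac{V^*+(ng+a)\e-\T^nV}{D},\qquad \Delta(r,P)=\frac{r+PV^*-V^*-g\e}{D},
\end{equation}
where the scalar $a$ is chosen so that $f_0\in[0,1]^S$. Then $\Delta\ge0$ on $\ck$, and by (A1) some pair $(r^*,P^*)$ has $\Delta=0$. Moreover,
\begin{equation}\label{eq:F}
f_{n+1}=Ff_n,\qquad Ff=\max_{(r,P)\in\ck}\big(Pf-\Delta(r,P)\big),
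\end{equation}
and the maximum is attained by a single pair. The map $F$ is nonexpansive in $\|\cdot\|_\infty$ and preserves $[0,1]^S$. Thus $f_n\in[0,1]^S$ for all $n$.

\subsection{Replacing Greedy Kernels by a Stationary Kernel}

Representing an occupation measure by a stationary randomized policy is classical \cite{derman1970}. The next lemma applies this device on short windows and controls its cost by comparing iterates at different times.

\begin{lemma}\label{lem:key}
Let $j,w,\ell,M$ be positive integers such that $j\le\ell$, $w$ divides $\ell$, and $M\ge2$. Put $N=2M\ell$ and
\[
d_j=\max_{(r,P)\in\ck}\dob(P^j),\qquad
\omega=\max\big\{\|f_m-f_n\|_\infty:\ N/2<n\le m\le N,\ m-n<w\big\}.
\]
Then
\begin{equation}\label{eq:key}
\spn{f_N}\le d_j+\frac{2j}{\ell}+\frac{12\lceil j/w\rceil}{M}+2\omega .
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: two chains.}
For $1\le n\le N$ choose $(r_n,P_n)\in\ck$ with $f_n=P_nf_{n-1}-\Delta_n$, where $\Delta_n=\Delta(r_n,P_n)$. Let $\alpha_N$ be a point mass at a maximizer of $f_N$, and let $\beta_N$ be a point mass at a minimizer. Define
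\[
\alpha_{n-1}=\alpha_nP_n,\qquad\beta_{n-1}=\beta_nP^*,\qquad\nu_n=\alpha_n+\beta_n .
\]
We have $\alpha_{n-1}f_{n-1}=\alpha_nf_n+\alpha_n\Delta_n$. Since $f_n\ge P^*f_{n-1}$, we also have $\beta_{n-1}f_{n-1}\le\beta_nf_n$. Consequently,
\begin{equation}\label{eq:sep}
(\alpha_n-\beta_n)f_n\ge\spn{f_N}\quad(0\le n\le N),\qquad\sum_{n=1}^N\alpha_n\Delta_n\le1 .
\end{equation}

\textbf{Step 2: regret against shifted iterates.}
For $m\ge1$ and $(r,P)\in\ck$, let
\[
E_m(r,P)=f_m-Pf_{m-1}+2\Delta(r,P).
\]
By \eqref{eq:F}, the vector $R=f_m-Pf_{m-1}+\Delta$ is nonnegative. Since $E_m=R+\Delta$ and $f_m-Pf_{m-1}=R-\Delta$,
\begin{equation}\label{eq:dom}
|f_m-Pf_{m-1}|\le E_m(r,P)\quad\text{coordinatewise}.
\end{equation}
For $1\le n\le N$ and any $m\ge1$, define the nonnegative number
\[
e(n,m)=\alpha_nE_m(r_n,P_n)+\beta_nE_m(r^*,P^*)=\nu_nf_m-\nu_{n-1}f_{m-1}+2\alpha_n\Delta_n .
\]
When $m-n$ is fixed, the first two terms telescope in $n$, and each lies in $[0,2]$. Since $N/2\ge2\ell$, \eqref{eq:sep} gives
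\begin{equation}\label{eq:budget}
\sum_{N/2<n\le N}e(n,n+k)\le4\qquad\text{for every integer }k\ge-2\ell .
\end{equation}

\textbf{Step 3: one stationary kernel for each window.}
Split the integers of $(N/2,N]$ into $M$ windows of length $\ell$. Fix one window $W=(b,b+\ell]$, and let $\Lambda=\sum_{n\in W}\nu_n$. Apply (A2) to the measures $\alpha_n$ with the pairs $(r_n,P_n)$ and the measures $\beta_n$ with the pair $(r^*,P^*)$, for $n\in W$. This gives $(\bar r,\bar P)\in\ck$. Writing $\bar E_m=E_m(\bar r,\bar P)$, we have
\begin{equation}\label{eq:avg}
\Lambda\bar P=\sum_{n\in W}\nu_{n-1},\qquad \Lambda\bar E_m=\sum_{n\in W}e(n,m)\quad(m\ge1).
\end{equation}
The second identity holds because $\nu E_m(r,P)$ is a linear function of $(\nu,\nu r,\nu P)$.

The measure $\Lambda$ is invariant for $\bar P$ except for boundary terms, and we now remove the mass that leaves the window. Let $\chi(s)=\nu_b(s)/(\Lambda\bar P)(s)\in[0,1]$, with $0/0=0$, and let $\tilde P=\bar P\operatorname{diag}(\e-\chi)$. Then
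\begin{equation}\label{eq:kill}
\Lambda\tilde P=\Lambda\bar P-\nu_b\le\Lambda,\qquad\Lambda\bar P\chi=\nu_b\e=2 .
\end{equation}

Fix $m\in W$, and put $u_i=f_{m-i}-\bar P^{\,j-i}f_{m-j}$ for $0\le i\le j$. Then $u_j=0$, $|u_i|\le\e$, and $u_i=(f_{m-i}-\bar Pf_{m-i-1})+\bar Pu_{i+1}$ for $i<j$. By \eqref{eq:dom},
\[
|u_i|\le\bar E_{m-i}+\bar P|u_{i+1}|\le\bar E_{m-i}+\bar P\chi+\tilde P|u_{i+1}| .
\]
Unrolling this recursion gives
\begin{equation}\label{eq:unroll}
|f_m-\bar P^jf_{m-j}|\le\sum_{i=0}^{j-1}\tilde P^i\big(\bar E_{m-i}+\bar P\chi\big).
\end{equation}

\textbf{Step 4: mixing.}
Split $W$ into $\ell/w$ blocks of $w$ consecutive integers. For a block $B$, let $m_B$ be its largest element, and let $\alpha_B,\beta_B,\nu_B$ be the averages of $\alpha_n,\beta_n,\nu_n$ over $n\in B$. By \eqref{eq:sep} and the definition of $\omega$,
\[
\spn{f_N}-2\omega\le(\alpha_B-\beta_B)f_{m_B}.
\]
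Since $\alpha_B$ and $\beta_B$ are probability measures, $(\alpha_B-\beta_B)\bar P^jf_{m_B-j}\le d_j$. Also $\nu_B\le\Lambda/w$, so \eqref{eq:kill} gives $\nu_B\tilde P^i\le\Lambda/w$. Using \eqref{eq:unroll} and \eqref{eq:avg}, we obtain
\begin{equation}\label{eq:block}
\spn{f_N}-2\omega-d_j\le\frac1w\sum_{i<j}\sum_{n\in W}e(n,m_B-i)+\sum_{i<j}\nu_B\tilde P^i\bar P\chi .
\end{equation}

\textbf{Step 5: averaging.}
Average \eqref{eq:block} over the blocks of $W$. The average of $\nu_B$ is $\Lambda/\ell$, so by \eqref{eq:kill} the last sum contributes at most $2j/\ell$. In the first sum, each integer occurs as $m_B-i$ for at most $\lceil j/w\rceil$ pairs $(B,i)$, and $-2\ell<m_B-i-n<\ell$. Since $e(\cdot,\cdot)\ge0$,
\[
\spn{f_N}-2\omega-d_j-\frac{2j}\ell\le\frac{\lceil j/w\rceil}{\ell}\sum_{-2\ell<k<\ell}\ \sum_{n\in W}e(n,n+k).
\]
Finally, average over the $M$ windows. There are fewer than $3\ell$ shifts $k$, so by \eqref{eq:budget} the average of the right side is at most $12\lceil j/w\rceil/M$.
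\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

The set $\{(\eta r,P_\eta):(r,P)\in\ck\}$ is admissible. Its operator is $\T_\eta$, and $\T_\eta V^*=V^*+\eta g\e$. We apply Lemma~\ref{lem:key} to this set. Its sequence \eqref{eq:f} satisfies
\begin{equation}\label{eq:km}
f_{n+1}=(1-\eta)f_n+\eta Ff_n,
\end{equation}
where $F$ is the map \eqref{eq:F} of the original set.

Let $j=\lceil8\tau/\eta\rceil\le9\tau/\eta$, and let $Z$ be binomial with parameters $j$ and $\eta$. Then $P_\eta^j=\E P^Z$. Using convexity of $\dob$ and the inequality $1-2^{-1/\tau}\ge1/(2\tau)$, we get
\[
\dob(P_\eta^j)\le\E\,2^{-\lfloor Z/\tau\rfloor}\le2\big(1-\eta(1-2^{-1/\tau})\big)^j\le2e^{-4}<0.04 .
\]
Choose
\[
u=\min\Big\{j,\ \big\lceil(\tau/(1-\eta))^{1/3}\big\rceil\Big\},\qquad w=\lceil j/u\rceil,\qquad\ell=20uw,\qquad M=120u,
\]
with $u=j$ when $\eta=1$. Then $j\le uw\le2j$ and $\lceil j/w\rceil\le u$. The second and third terms of \eqref{eq:key} are therefore at most $0.1$ each, and $4800uj\le N\le9600uj$.

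If $u=j$, then $w=1$ and $\omega=0$. Otherwise $u^3(1-\eta)\ge\tau$. In that case, Lemma~\ref{lem:bb} applied to \eqref{eq:km} on $[0,1]^S$, together with $w-1<j/u$, gives
\[
\omega\le\frac{(w-1)\eta}{\sqrt{\pi(N/2)\eta(1-\eta)}}\le\left(\frac{j\eta}{2400\pi u^3(1-\eta)}\right)^{1/2}\le\left(\frac{9}{2400\pi}\right)^{1/2}<0.04 .
\]
In both cases $\spn{f_N}<1/2$. Thus $N$ steps halve the span error from any starting vector. The span error never increases, so the stated bound follows by iteration.

It remains to bound $N\le C\tau u/\eta$. We always have $u\le2(\tau/(1-\eta))^{1/3}$. If $\eta\ge1/2$ then $u\le j\le18\tau$, and if $\eta<1/2$ then $u\le\lceil(2\tau)^{1/3}\rceil\le2\tau$. Hence $\tau u\le18H(\tau,\eta)$. \qed

\subsection{Proof of Corollary~\ref{cor:horizon}}

The maximum of $\T^nV-V^*-ng\e$ is nonincreasing in $n$, and its minimum is nondecreasing. By Theorem~\ref{thm:upper} they differ by at most $\epsilon_n$. Their common limit is the required $a_V$.

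Now let $U=\T^nV$ and suppose that $r+PU=\T U$. Then
\[
0\le r+PV^*-V^*-g\e=(\T U-\T V^*)-P(U-V^*)\le\spn{U-V^*}\e .
\]
Integrating against the stationary law of $P$ proves the second claim. \qed

\section{Lower Bounds}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\paragraph{Construction.}
Let $p$ be a large odd integer. The states are the unordered pairs $\{t,u\}$ of elements of $\mathbb Z_p$, including the singletons $\{t,t\}=\{t\}$. For $t\in\mathbb Z_p$ define the distribution
\[
\rho_t=\Big(1-\frac1p\Big)\mathbf 1_{\{t\}}+\frac1{p^2}\sum_{u\in\mathbb Z_p}\mathbf 1_{\{t,u\}},
\]
where $\mathbf 1_s$ is the point mass at the state $s$. There is one action, and all rewards are zero. The uncertainty set at $\{t,u\}$ is the segment joining $\rho_{t-1}$ and $\rho_{u-1}$. We have $g=0$ and may take $V^*=0$.

\begin{lemma}\label{lem:tournament}
Every kernel $P$ of this model is irreducible and aperiodic, and $\dob(P^{C_0p})\le1/2$ for a universal integer $C_0$.
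\end{lemma}

\begin{proof}
Write the row of $P$ at $\{t,u\}$ as $a(t,u)\rho_{u-1}+a(u,t)\rho_{t-1}$, where $a(t,u)+a(u,t)=1$ and $a(t,t)=1/2$. Then $\rho_tP=\sum_v\Gamma(t,v)\rho_v$ for the following chain $\Gamma$ on $\mathbb Z_p$. From $t$, with probability $1-1/p$ it moves to $t-1$. With probability $1/p$ it receives a uniform offer $u$. It then accepts and moves to $u-1$ with probability $a(t,u)$, and otherwise moves to $t-1$.

Consider runs of $p$ steps in which exactly one offer is made and that offer is accepted. As the time of the offer varies, the position $v$ at which it is made takes every value in $\mathbb Z_p$ once. An accepted offer $v+k$ produces a net displacement of $k$ over the run. Hence
\[
\Gamma^p(t,t+k)\ge\Big(1-\frac1p\Big)^{p-1}\frac1{p^2}\sum_va(v,v+k)\ge\frac{q(k)}{2e},\qquad q(k):=\frac2{p^2}\sum_va(v,v+k).
\]
The identity $a(t,u)+a(u,t)=1$ gives $q(k)+q(-k)=2/p$. So $q$ is a probability distribution with $q\le2/p$.

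Let $\hat q(m)=\sum_kq(k)e^{2\pi imk/p}$. Parseval's identity gives $\sum_{m\ne0}|\hat q(m)|^2=p\sum_kq(k)^2-1\le1$. Since $p$ is odd, the nonzero frequencies split into pairs $\pm m$ with equal moduli. Therefore $|\hat q(m)|^2\le1/2$ for $m\ne0$, and $\sum_{m\ne0}|\hat q(m)|^4\le1/2$. By Fourier inversion, the fourfold convolution of $q$ is at least $1/(2p)$ everywhere.

Every entry of $\Gamma^{4p}$ is thus at least $(2e)^{-4}/(2p)$, so $\dob(\Gamma^{4p})\le1-(2e)^{-4}/2$. Each row of $P$ is a mixture of the $\rho_t$, which implies $\dob(P^{n+1})\le\dob(\Gamma^n)$. This proves the mixing bound. Every state lies in the support of some $\rho_t$, so $P^{4p+1}$ is strictly positive.
\end{proof}

Given a large $\tau$, choose an odd $p$ with $C_0p\le\tau\le2C_0p$. Then Assumption~\ref{ass:mix} holds, and $H:=H(p,\eta)\ge H(\tau,\eta)/(2C_0)^2$.

\paragraph{The iteration.}
Let $I\subset\mathbb Z_p$ be an arc of $w<p$ positions, and let $f_0$ be the indicator of the states that meet $I$. Start from $V=-f_0$, which has span $1$. Put $f_n=-\T_\eta^nV$ and $\varphi_n(t)=\rho_tf_n$. Then $\spn{f_n}\ge\spn{\varphi_n}$, and
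\begin{equation}\label{eq:flower}
f_{n+1}(\{t,u\})=(1-\eta)f_n(\{t,u\})+\eta\max\{\varphi_n(t-1),\varphi_n(u-1)\}.
\end{equation}
Integrating against $\rho_t$ gives $\varphi_{n+1}=\Phi\varphi_n$, where
\[
\Phi\varphi(t)=(1-\eta)\varphi(t)+\eta\Big(1-\frac1p\Big)\varphi(t-1)+\frac\eta{p^2}\sum_u\max\{\varphi(t-1),\varphi(u)\}.
\]
The initial function $\varphi_0$ equals $1$ on $I$ and $w/p^2$ elsewhere.

\paragraph{Part (a).}
The map $\Phi$ is monotone and commutes with adding constants. Let $Lz(t)=(1-\eta)z(t)+\eta z(t-1)$. If $z\ge0$ and $\sum_tz(t)=w$, then $Lz\le\Phi z\le Lz+\eta w/p^2$. Let $z_0$ be the indicator of $I$ and put $z_n=L^nz_0$. By induction,
\[
z_n\le\varphi_n\le z_n+(1+\eta n)w/p^2 .
\]
The entries of $z_n$ sum to $w$, so $\min z_n\le w/p$. Moreover, $z_n(t)=\mathbb P(t-Z\in I)$, where $Z$ is binomial with parameters $n$ and $\eta$. Every integer other than the $w$ nearest to $\eta n$ is at distance at least $w/2$ from it. Chebyshev's inequality therefore gives $\max z_n\ge1-4n\eta(1-\eta)/w^2$. Altogether,
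\[
\spn{f_n}\ge1-\frac{4n\eta(1-\eta)}{w^2}-\frac{\eta nw}{p^2}-\frac{2w}p .
\]

Choose $w=\lceil p^2/H\rceil$. Since $p^{4/3}\le H\le p^2$, we have $w\le2p^2/H\le2p^{2/3}$. The definition of $H$ also gives $H^3(1-\eta)\le p^4$. For $\eta n\le H/30$ it follows that
\[
\spn{f_n}\ge1-\frac4{30}-\frac2{30}-4p^{-1/3},
\]
which exceeds $1/2$ for large $p$.

\paragraph{Part (b).}
Take $\eta=1$ and $I=\{0\}$. By induction, $\varphi_n$ equals $1$ at $t=n\bmod p$ and equals $1-(1-p^{-2})^{n+1}$ elsewhere. By \eqref{eq:flower}, $\spn{f_n}=(1-p^{-2})^n$ for all $n$. \qed

\subsection{Proof of Proposition~\ref{prop:cycle}}\label{app:cycle}

The states are the $30$ nonconstant vectors $x\in\{0,1\}^{\mathbb Z_5}$, and all rewards are zero. For $t\ne u$, let $U_{t,u}$ be the uniform law on the eight states $y$ with $y_t=1$ and $y_u=0$. At state $x$ the agent chooses $t$ with $x_{t+1}=1$. The uncertainty set for this action is the convex hull of $\{U_{t,u}:x_{u+1}=0\}$.

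Let $V^{(i)}(x)=x_i$. If $x_{i+1}=1$, the agent obtains the value $1$ by choosing $t=i$. If $x_{i+1}=0$, the adversary forces the value $0$ by choosing $u=i$. The max-min operator therefore maps $V^{(i)}$ to $V^{(i+1)}$, which gives the periodic orbit.

Now fix a stationary randomized policy and a kernel. Suppose that the resulting chain has at least two cyclic classes of recurrent states. Each class contains the support of some $U_{t,u}$. Hence there are at most three classes, and every period is at most $3$. Say that $(t,u)$ and $(t',u')$ \emph{clash} if $t=u'$ or $u=t'$. This happens exactly when the supports of $U_{t,u}$ and $U_{t',u'}$ are disjoint.

Fix a class $D_0$, let $D_k$ be its $k$-th predecessor in the cyclic order, and fix a pair $(t,u)$ supported in a class other than $D_0$. We claim that every pair supported in $D_k$ clashes with $(t+k,u+k)$. This holds for $k=0$. Suppose that it holds for $k$ and fails for $k+1$. Then some $x\in D_{k+1}$ has $x_{t+k+1}=1$ and $x_{u+k+1}=0$. Any pair $(t',u')$ used at $x$ has $x_{t'+1}=1$ and $x_{u'+1}=0$, so $t'\ne u+k$ and $u'\ne t+k$. This pair is supported in $D_k$ and does not clash with $(t+k,u+k)$, a contradiction. The claim follows.

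Let $d\le3$ be the period of $D_0$. A pair supported in $D_0$ must clash with the shifts of $(t,u)$ by $0$, $d$ and $2d$, which are distinct modulo $5$. But a fixed pair clashes with at most two shifts. Hence every stationary chain is unichain and aperiodic, so $\dob(P^n)<1/2$ for some $n$. This condition is open in $P$ and monotone in $n$, and compactness gives a common mixing bound. \qed

\section{Convergence for Robust TD}\label{app:td}

\subsection{Proof of Theorem~\ref{thm:td}}

For a random vector $X$, write $[X]=(\E\spn{X}^2)^{1/2}$. As is standard in analyses of Q-learning \cite{wainwright2019}, we subtract the averaged noise. Let $Z_0=0$ and $Z_{t+1}=(1-\eta)Z_t+\eta\xi_t$, so that
\[
Z_t=\sum_{i<t}\eta(1-\eta)^{t-1-i}\xi_i .
\]
The weights sum to at most $1$, and their squares sum to at most $\eta$. Split each $\xi_i$ into its conditional mean and a martingale difference. By \eqref{eq:noise} and Lemma~\ref{lem:mart},
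\begin{equation}\label{eq:Z}
[Z_t]\le C\zeta\max_{i<t}\big(1+[V_i]\big).
\end{equation}

Put $U_t=V_t-Z_t$. Modulo constants, \eqref{eq:sa} gives $U_{t+1}=(1-\eta)U_t+\eta\T(U_t+Z_t)$. By nonexpansiveness, $\spn{U_{t+1}-\T_\eta U_t}\le\eta\spn{Z_t}$, and hence
\[
\spn{U_{t+k}-\T_\eta^kU_t}\le\eta\sum_{i=t}^{t+k-1}\spn{Z_i}.
\]
Let $N\le C\tau^{4/3}/\eta$ be given by Theorem~\ref{thm:upper}. Apply that theorem to each complete block of $N$ steps, and use nonexpansiveness on the last incomplete block. Since $\spn{U_0-V^*}\le2\tau$, we obtain
\[
[U_t-V^*]\le2\tau\,2^{-\lfloor t/N\rfloor}+3\eta N\max_{i<t}[Z_i].
\]
Adding $[Z_t]$ and using \eqref{eq:Z} gives, for a universal constant $C_1$,
\begin{equation}\label{eq:boot}
[V_t-V^*]\le2\tau\,2^{-\lfloor t/N\rfloor}+C_1\tau^{4/3}\zeta\max_{i<t}\big(1+[V_i]\big).
\end{equation}

Assume that $6C_1\tau^{4/3}\zeta\le1$. If $1+[V_i]\le6\tau$ for all $i<t$, then \eqref{eq:boot} gives $[V_t-V^*]\le3\tau$, and so $1+[V_t]\le1+5\tau\le6\tau$. By induction this bound holds for all $t$. Substituting it into \eqref{eq:boot} proves the error bound. The iteration count follows by making each of its two terms at most $\epsilon/2$. \qed

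\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:exist}
If $\ck$ is admissible and satisfies Assumption~\ref{ass:mix}, then $\T V^*=V^*+g\e$ has a solution with $\spn{V^*}\le2\tau$.
\end{lemma}

\begin{proof}
We use the usual vanishing discount argument. For $\lambda\in(0,1)$, let $V_\lambda$ be the fixed point of the contraction $V\mapsto\T(\lambda V)$. By (A1), $V_\lambda=\sum_t\lambda^tP^tr$ for some $(r,P)\in\ck$. Thus $\spn{V_\lambda}\le\sum_t\dob(P^t)\le2\tau$ and $(1-\lambda)V_\lambda\in[0,1]^S$. Fix a state $s_0$. Along a subsequence $\lambda\to1$, the quantities $V_\lambda-V_\lambda(s_0)\e$ and $(1-\lambda)V_\lambda(s_0)$ converge. By continuity of $\T$, their limits are the required $V^*$ and $g$.
\end{proof}

\begin{lemma}[\cite{baillon1996,csv2014}]\label{lem:bb}
Let $F$ be a nonexpansive self-map of a convex set of diameter $D$ in a normed space. Let $0<\eta<1$ and $x_{n+1}=(1-\eta)x_n+\eta Fx_n$. Then, for all $n\ge1$,
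\[
\|Fx_n-x_n\|\le\frac{D}{\sqrt{\pi n\eta(1-\eta)}} .
\]
\end{lemma}

\begin{lemma}[\cite{pinelis1994}]\label{lem:mart}
For $q\ge2$, square-integrable martingale differences $X_i$ in $\R^S$ satisfy $\E\|\sum_iX_i\|_q^2\le(q-1)\sum_i\E\|X_i\|_q^2$. Taking $q=2+\log S$ gives
\[
\E\Big\|\sum_iX_i\Big\|_\infty^2\le C\log(2S)\sum_i\E\|X_i\|_\infty^2 .
\]
\end{lemma}

\end{document}
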